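\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Row Sets versus Transition Waste in\\ Heterogeneous Coded Elastic Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many row sets a coded elastic computing (CEC) network needs in order to keep the optimal computation time while reassigning few computations. Woolsey {\it et al.} showed that $N$ machines of arbitrary speeds, with each row computed by $L$ of them, reach the optimal time with at most $N$ row sets. We show that in large networks this guarantee is incompatible with small transition waste. Let the waste ratio $\omega$ be the load abandoned by surviving machines per unit of preempted load. Fix $\omega$, $L\geq 2$ and a bound on the ratio of the speeds, and let $N$ be large. Suppose that $T\leq c\sqrt{N}$ machines, for a small constant $c$, are preempted one at a time without notice, and that none joins. The least number of row sets is then $\Theta(NT)$ for $\omega=0$ and $\Theta(N)$ for $\omega>1-1/L$. For $\omega<1-1/L$, it is $\Theta(NT^{1/k})$ whenever $1-2^{1-k}<\omega<1-2^{-k}$ for an integer $k\geq 1$. Apart from its finitely many breakpoints, this determines the tradeoff up to constant factors.
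\end{abstract}

\section{Introduction}

Codes are used in distributed computing to reduce communication \cite{li} and to tolerate slow machines \cite{lee}. Coded Elastic Computing (CEC), due to Yang {\it et al.} \cite{yang}, uses them to tolerate preemptions. Each machine stores one matrix of a Maximum Distance Separable (MDS) code of dimension $L$, and a matrix-vector product can be decoded once every row index has been processed by $L$ machines. After a preemption the storage stays in place, and only the assignment of rows to machines changes.

Woolsey, Chen and Ji \cite{wcj} found the optimal computation time for machines of different speeds, and later for different storage sizes \cite{wcj2}. Their assignment divides the rows into {\it row sets}, each handled by one set of $L$ machines, and it uses no more row sets than there are available machines. This number matters because every row set has to be announced to its machines and has its own decoding matrix. Their assignment is computed afresh in each time step.

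Dau {\it et al.} \cite{dau} consider the cost of passing from one assignment to the next. They call the avoidable part of the change the {\it transition waste}. For machines of equal speed, they characterize zero-waste transitions by Hall's theorem and construct zero-waste schemes from finite geometries. Correlated sampling on the hypersimplex \cite{naor,anari,cesari} is also related. It bounds the change of assignment by a multiple of the change in the loads, but it does not aim at few row sets. To our knowledge, no tradeoff between the two costs has been proved, even for equal speeds.

In this paper, we determine this tradeoff up to constant factors, except at its breakpoints. We assume that $L$ is fixed, that the speeds have a bounded ratio, and that $T\leq c\sqrt N$ of the $N$ machines are preempted one at a time. Waste is measured by the load $\omega$ that survivors abandon per unit of preempted load. The answer is a staircase with steps at $\omega=\frac12,\frac34,\frac78,\ldots$, which ends at $1-\frac1L$. For instance, when $L=8$ the order of the optimal number of row sets is as follows.
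\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$\omega$ & $[0,\frac12)$ & $(\frac12,\frac34)$ & $(\frac34,\frac78)$ & $(\frac78,\infty)$\\ \hline
row sets & $NT$ & $NT^{1/2}$ & $NT^{1/3}$ & $N$
\end{tabular}
\end{center}
In particular, no scheme with the guarantees of \cite{wcj} can keep its waste ratio below $1-\frac1L$ by a fixed margin in large networks. Every ratio above $1-\frac1L$ is attained with $O(N)$ row sets.

The lower bound follows the ages of the vacated rows and of the load increments that fill them. The matching construction merges small row sets in $k$ stages.\footnote{Merging in $k$ stages at a cost of order $T^{1/k}$ is familiar from the dynamic data structures of Bentley and Saxe \cite{bs}. Here each abandoned computation frees both a row and a unit of machine load. The two can be reused separately, and this produces the breakpoints $1-2^{-k}$.}

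\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, $z^+=\max(z,0)$, and $|\cdot|$ for cardinality.

\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{wcj}. A data matrix with $q$ rows is split into $L\geq2$ parts, and each of $N$ machines stores an MDS coded matrix with $q/L$ rows. Machine $n$ has a rational speed $s[n]\in[1,R]$, where $R$ is a fixed integer.

All machines are available in time step $0$. In time step $t\in[T]$, one further machine $i_t$ is preempted, which leaves the set $\cN_t$. We always have $T\leq N/2$. An {\it assignment} gives each row $x\in[q/L]$ a {\it machine set} $\cP_t(x)\subseteq\cN_t$ of size $L$, whose members are said to hold $x$. The rows with the same machine set form a {\it row set}. They need not be consecutive.

We give each row the {\it weight} $N/q$, and we call the total weight of the rows that a machine holds its {\it load}. The loads sum to $N$. They are $N/L$ times the loads $\mu[n]$ of \cite{wcj}. The computation time is the largest ratio of load to speed. For $N\geq 2RL$, it is optimal exactly when the loads are
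\begin{equation}
\lambda_t[n]=\frac{N s[n]}{\sum_{a\in\cN_t}s[a]},\qquad n\in\cN_t,
\label{eq:load}
\end{equation}
by \cite[Theorem 1]{wcj}. From (\ref{eq:load}) we obtain
\begin{gather}
\frac1R\leq\lambda_0[n]\leq R,\qquad \lambda_t[n]\leq 2R,\label{eq:range}\\
0<\lambda_t[n]-\lambda_{t-1}[n]=\frac{\lambda_{t-1}[i_t]\,s[n]}{\sum_{a\in\cN_t}s[a]}\leq\frac{4R^2}{N}.
\label{eq:inc}
\end{gather}

A {\it scheme} knows the speeds and $T$. It chooses $q$, and for $0\leq t\leq T$ it chooses an assignment with the loads (\ref{eq:load}) as a function of $i_1,\ldots,i_t$. Our lower bound holds for every $q$. Our constructions use finitely many rational weights, so a suitable $q$ makes all row counts integers.

Let $m_t=\lambda_{t-1}[i_t]$ be the load preempted in step $t$. A machine of $\cN_t$ {\it drops} a row in step $t$ if it holds the row in step $t-1$ but not in step $t$. Let $d_t$ be the weight of the dropped rows, summed over these machines. The survivors then take on new rows of total weight $m_t+d_t$, of which $m_t$ is unavoidable. In our units, the transition waste of \cite{dau} is $2d_t$. A scheme has {\it waste ratio} at most $\omega$ if
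\begin{equation}
\sum_{u=1}^t d_u\leq\omega\sum_{u=1}^t m_u
\label{eq:waste}
\end{equation}
for every preemption sequence and every $t\leq T$.

Our goal is to find $F^*(\omega,T)$, the least $F$ such that some scheme of waste ratio at most $\omega$ never uses more than $F$ row sets. We will use the solution of the filling problem from \cite[Theorems 2 and 3]{pir}, on which \cite{wcj} is also based.

\begin{lemma}[\hspace{1sp}\cite{pir}]\label{lem:fill}
Suppose that $N'$ machines have nonnegative demands that sum to $Lw$, and that each demand is at most $w$. Then rows of total weight $w$ can be assigned to $L$ machines each so that all demands are met, using at most $N'$ row sets. Rational demands give rational weights.
\end{lemma}

\section{An Example}
\label{sec:example}

This section illustrates the constructions and is not used in the proofs. Let the speeds be equal and let $T=D^2$. Suppose that the rows of each preempted machine form one row set, and ignore the few machines that hold these rows. In each step, rows of weight about $1$ are vacated, and every survivor must gain about $1/N$.

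If no row is dropped, the vacated rows are cut into about $N$ pieces, one for each survivor. After $T$ steps there are about $NT$ row sets.

Now allow $\omega=\frac12$, and divide the survivors into $D$ classes. In each step, half of the vacated rows are spread over all survivors in temporary pieces of weight $\frac{1}{2N}$. The classes take turns. When the turn of a class comes, each of its machines drops its $D$ old temporary pieces. In exchange it takes one permanent piece of weight $\frac{D}{2N}$ from the other half of the vacated rows.

The dropped rows have weight $\frac12$, and they come in equal parts from the last $D$ preemptions. Those from preemption $t$ are always passed to class $t \bmod D$, in pieces of weight $\frac{1}{2N}$. A machine therefore receives pieces of the same origin for $D$ steps, and these pieces merge into one row set. Every machine gains $1/N$ per step, as required. There are about $ND$ temporary row sets, and about $2N/D$ permanent ones for each preemption. The total is about $3N\sqrt T$.

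Finally, suppose instead that the vacated rows form $L$ row sets of weight $1/L$, with disjoint sets of surviving machines. The $L-1$ machines of the first row set can drop it and fill the vacancies in the others. The emptied rows are then shared among all existing row sets, which raises all loads. This costs $\omega=1-\frac1L$ and does not increase the number of row sets.

\section{Optimal Number of Row Sets}
\label{sec:converse}

\begin{theorem}\label{th:main}
Fix $L\geq2$, $R$ and $\omega\geq0$. There is a constant $c>0$ such that, for all large $N$, all rational speeds in $[1,R]$ and all $1\leq T\leq c\sqrt N$:
\begin{enumerate}
\item $F^*(\omega,T)=\Theta(NT)$ if $\omega=0$;
\item $F^*(\omega,T)=\Theta(NT^{1/k})$ if $\omega<1-\frac1L$ and $1-2^{1-k}<\omega<1-2^{-k}$ for an integer $k\geq1$;
\item $F^*(\omega,T)=\Theta(N)$ if $\omega>1-\frac1L$.
\end{enumerate}
All constants depend only on $L$, $R$ and $\omega$.
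\end{theorem}

The upper bounds are proved in Section~\ref{sec:achieve}. Every machine holds a row in step $0$, so $F^*\geq N/L$. The other lower bounds follow from the next theorem, which allows a wider range of $T$.

\begin{theorem}\label{th:converse}
Fix $L\geq 2$, $R$, $k\geq1$ and
\[
\omega<1-\frac{1}{\min(2^k,L)}.
\]
There is a constant $c_1>0$ such that $F^*(\omega,T)>c_1NT^{1/k}$ for all large $N$, all rational speeds in $[1,R]$ and all $1\leq T\leq N^{k/(k+1)}$. This holds even if (\ref{eq:waste}) is required only for $t=T$.
\end{theorem}

\begin{IEEEproof}
In this proof, $O(\cdot)$ hides constants that depend only on $L$, $R$ and $k$. Let $0<\epsilon\leq1/L$ be a small constant, and put
\[
c_1=\epsilon^2/L^2,\qquad D=c_1T^{1/k}.
\]
Suppose that a scheme satisfies (\ref{eq:waste}) for $t=T$ and never uses more than $DN$ row sets. Then $D\geq 1/L\geq\epsilon$.

We first choose the preemptions. Let $\cZ_0$ consist of the machines that lie in more than $LD/\epsilon$ of the distinct machine sets of step $0$. Then $|\cZ_0|\leq\epsilon N$. Before step $t$, we {\it mark} a row $x$ if its machine set has changed in an earlier step, or if $\cP_0(x)$ meets $\cZ_0\cup\cdots\cup\cZ_{t-1}$. We preempt an available machine $i_t$ that holds the least weight of marked rows. Let $\cR_t$ be the set of its unmarked rows, and put
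\[
\cZ_t=\bigcup_{x\in\cR_t}\cP_0(x).
\]
By construction, the sets $\cZ_t$ are pairwise disjoint, and so are the sets $\cR_t$.

\begin{claim}\label{cl:marked}
When it is preempted, machine $i_t$ holds marked rows of weight $O(\epsilon)$.
\end{claim}

If $\cR_u$ is nonempty, then $i_u\notin\cZ_0$, and $i_u\in\cP_0(x)$ for all $x\in\cR_u$. Hence $|\cZ_u|\leq L^2D/\epsilon$ for $u\geq1$. Since $TD\leq c_1N$, the sets $\cZ_0,\ldots,\cZ_{t-1}$ contain at most $2\epsilon N$ machines. Their initial rows weigh at most $2R\epsilon N$.

The rows that have changed weigh at most $\sum_{u<t}(m_u+d_u)$. This is at most $4RT$, as we see by extending the sequence to length $T$ and using (\ref{eq:range}) and (\ref{eq:waste}). For large $N$ we have $T\leq\epsilon N$, so the marked rows weigh $O(\epsilon N)$. Each of them is held by $L$ of the at least $N/2$ available machines. Averaging proves Claim~\ref{cl:marked}.

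For this sequence, put $M=\sum_{t}m_t$ and $W=\sum_t d_t$. Call a row $x\in\cR_t$ {\it cleared} if $\cP_u(x)\cap\cP_0(x)=\emptyset$ for some $u\leq T$. Otherwise call it {\it anchored}, with {\it birth time} $t$. Let $M_1$ and $M_2$ be the weights of the cleared and the anchored rows. Let $W_1$ be the part of $W$ that comes from drops of cleared rows, and let $W_2=W-W_1$.

A cleared row of $\cR_t$ has $L-1$ initial machines besides $i_t$. Each of them either drops the row or is preempted while holding it, after it has been marked. Claim~\ref{cl:marked} therefore gives
\begin{align}
M&\leq M_1+M_2+O(\epsilon T),\label{eq:M}\\
(L-1)M_1&\leq W_1+O(\epsilon T).\label{eq:cleared}
\end{align}

To treat the anchored rows, we introduce tenures and tokens. Each of them has the weight of one row. A {\it tenure} is a maximal run of steps, beginning in a step $u\geq1$, in which a given machine holds a given row. It is {\it active} in these steps. The tenures have total weight $M+W$.

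Every machine keeps one {\it token} on each row that it holds. The tokens of step $0$ have birth time $-\infty$. In step $u$, each survivor $n$ receives new tokens of weight $\lambda_u[n]-\lambda_{u-1}[n]$, with birth time $u$. It also picks up its tokens from the rows that it drops. It places all these tokens, in any order, on the rows that it takes in step $u$. Thus every tenure carries one token. If the tenure ends with a drop, its token begins another tenure in the step of the drop. The tokens born in steps $1,\ldots,T$ have total weight $M$.

\begin{claim}\label{cl:active}
Fix a step $u$ and an integer $\sigma\geq1$. Consider the tenures on anchored rows that are active in step $u$, and whose row and token have birth times less than $\sigma$ apart. Their total weight is at most $8L^2R^2D\sigma$.
\end{claim}

Label such a tenure by the pair $(t,n)$, where $t$ is the birth time of its row $x$ and $n$ is its machine. The set $\cP_u(x)$ contains $n$, and it meets $\cZ_t$ because $x$ is anchored. The sets $\cZ_t$ are disjoint, so each machine set of step $u$ accounts for at most $L^2$ labels. There are thus at most $L^2DN$ labels. The tenures with label $(t,n)$ carry distinct tokens of machine $n$, born strictly between $t-\sigma$ and $t+\sigma$. By (\ref{eq:inc}), these tokens weigh at most $2\sigma\cdot4R^2/N$. This proves Claim~\ref{cl:active}.

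Let $B=\lceil 2D/\epsilon\rceil$. Then $2\leq B\leq 3D/\epsilon$, and since $3c_1\leq\epsilon$,
\begin{equation}
DB^{k-1}\leq\frac\epsilon3\left(\frac{3c_1}{\epsilon}\right)^kT\leq\epsilon T.
\label{eq:B}
\end{equation}
For $0\leq j<k$, we say that a tenure beginning in step $u$ has a {\it $j$-young row} if its row is anchored and was born after $u-B^j$. It has a {\it $j$-young token} if its token was born after $u-B^j$. Let $X_j$ be the weight of the tenures with both properties. Call such a tenure {\it $j$-short} if it ends with a drop no later than step $u+B^{j+1}-B^j$. Let $Y_j$ be the weight of the $j$-short tenures, and set $Y_{-1}=0$.

\begin{claim}\label{cl:short}
For $0\leq j<k$, we have $Y_j\geq X_j-O(\epsilon T)$.
\end{claim}

By Claim~\ref{cl:active} with $\sigma=B^j$, the tenures counted by $X_j$ that are active in any one step weigh $O(DB^j)$. One of them can fail to be $j$-short in three ways.

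First, it can be active in step $T$. By (\ref{eq:B}), these tenures weigh $O(\epsilon T)$. Second, it can end with a preemption. Its row is then marked, so these tenures weigh $O(\epsilon T)$ by Claim~\ref{cl:marked}. Third, it can be active for more than $B^{j+1}-B^j\geq DB^j/\epsilon$ steps. Summing over the $T$ steps shows that the sum of weight times duration is $O(TDB^j)$. Hence these tenures also weigh $O(\epsilon T)$, and Claim~\ref{cl:short} follows.

\begin{claim}\label{cl:double}
For $0\leq j<k$, we have $X_j\geq M_2-W+2Y_{j-1}$.
\end{claim}

When a $(j-1)$-short tenure is dropped, its row and its token are both less than $B^j$ steps old. The next tenure of that token therefore has a $j$-young token. So does the first tenure of each token born in steps $1,\ldots,T$. All these tenures are distinct. Hence the tenures with a $j$-young token weigh at least $M+Y_{j-1}$.

Next, take an anchored row born in step $t$, and put $v=\min(T,t+B^j-1)$. All $(j-1)$-short tenures on this row have been dropped by step $v$. Another tenure on the row is active in step $v$, because at most $L-1$ of its initial machines are still available. All these tenures begin no later than step $v$. Hence the tenures with a $j$-young row weigh at least $M_2+Y_{j-1}$.

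The two families lie among tenures of total weight $M+W$. Their intersection thus weighs at least
\[
(M+Y_{j-1})+(M_2+Y_{j-1})-(M+W),
\]
which proves Claim~\ref{cl:double}.

Every $(k-1)$-short tenure ends with a drop of an anchored row. By Claims~\ref{cl:short} and~\ref{cl:double} and induction on $j$,
\begin{equation}
W_2\geq Y_{k-1}\geq(2^k-1)(M_2-W)-O(\epsilon T).
\label{eq:anchored}
\end{equation}
Put $\ell=\min(2^k,L)$. From (\ref{eq:M}), (\ref{eq:cleared}) and (\ref{eq:anchored}),
\begin{align*}
M-W&\leq\frac{W_1}{L-1}+\frac{W_2}{2^k-1}+O(\epsilon T)\\
&\leq\frac{W}{\ell-1}+O(\epsilon T).
\end{align*}
Since $M\geq T/R$, we obtain $W/M\geq1-1/\ell-O(\epsilon)$. For small $\epsilon$, this contradicts $W\leq\omega M$.
\end{IEEEproof}

\begin{remark}
Take $k=\lceil\log_2L\rceil$ and any $\omega<1-\frac1L$. By Theorem~\ref{th:converse}, a number of preemptions that does not grow with $N$ already forces more than $N$ row sets. This applies to every way of choosing the assignments, including choices that depend on the whole history.
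\end{remark}

\section{Order-Optimal Computation Assignments}
\label{sec:achieve}

In this section, we complete the proof of Theorem~\ref{th:main} by constructing the schemes.

\begin{theorem}\label{th:achieve}
Fix $L\geq2$, $R$, $k\geq 1$ and $\eta>0$. There are constants $c,C>0$ such that, for all large $N$, all rational speeds in $[1,R]$ and all $1\leq T\leq c\sqrt N$,
\begin{align}
F^*(0,T)&\leq(T+10)N,\label{eq:a}\\
F^*(1-1/L+\eta,T)&\leq CN,\label{eq:b}\\
F^*(1-2^{1-k}+\eta,T)&\leq CNT^{1/k}.\label{eq:c}
\end{align}
\end{theorem}

The proof occupies the rest of the section. It uses an integer constant $\Delta$. From now on, $O(\cdot)$ hides constants that depend on $L$, $R$, $k$ and $\Delta$, but not on $c\leq1$.

\subsection{The Initial Assignment}

We begin with an assignment in which any small set of machines shares few rows. It comes from the usual union bound for random expanders.

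\begin{claim}\label{cl:groups}
For large $N$, there are $\Delta$ partitions of $[N]$ into {\it groups} of sizes between $RL$ and $2RL$ with the following property. Every nonempty $\mathcal S\subseteq[N]$ with $|\mathcal S|\leq\sqrt N$ satisfies
\begin{equation}
\sum_{\mathcal G}\left(|\mathcal S\cap\mathcal G|-1\right)^+<3|\mathcal S|,
\label{eq:exp}
\end{equation}
where the sum is over the groups of all $\Delta$ partitions.
\end{claim}

\begin{IEEEproof}
Apply $\Delta$ independent uniform permutations to a fixed partition with these group sizes. Let $|\mathcal S|=j$, and reveal the positions of the members of $\mathcal S$ one at a time in each partition. The sum in (\ref{eq:exp}) counts how many of these $\Delta j$ positions fall in a group that already contains a member. Each does so with conditional probability at most $2RLj/(N-j)\leq4RL/\sqrt N$. The probability that (\ref{eq:exp}) fails for some $\mathcal S$ is therefore at most
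\[
\sum_{j\geq1}N^j\,2^{\Delta j}\left(\frac{4RL}{\sqrt N}\right)^{3j},
\]
which is less than $1$ for large $N$.
\end{IEEEproof}

By (\ref{eq:exp}) with $|\mathcal S|=2$, two machines share at most five groups.

Machine $n$ places the load $\lambda_0[n]/\Delta$ in each of its $\Delta$ groups. Each group $\mathcal G$ receives its own rows, of weight $\sum_{n\in\mathcal G}\lambda_0[n]/(\Delta L)$. Since $|\mathcal G|\geq RL$, Lemma~\ref{lem:fill} assigns these rows to the members of $\mathcal G$ with at most $|\mathcal G|$ row sets. By (\ref{eq:range}), one of these row sets has weight at least
\[
\alpha=\frac{1}{RL\Delta}.
\]
This is the assignment of step $0$. It has at most $\Delta N$ row sets.

\subsection{Zero Waste}

Take $\Delta=10$. As in \cite{dau}, we use Hall's condition. Suppose that no row has been dropped before step $t$. We must give each row of $i_t$ to one survivor that does not hold it, so that the survivors gain the amounts in (\ref{eq:inc}). This is a transportation problem. It is feasible if, for every nonempty set $\mathcal A$ of survivors, the rows of $i_t$ that miss some member of $\mathcal A$ weigh at least the total gain of $\mathcal A$.

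If $|\mathcal A|\geq L$, all rows of $i_t$ qualify. Otherwise the total gain is at most $4LR^2/N$. Any $a\in\mathcal A$ initially missed at least half of the rows of $i_t$, and it has gained at most $4R^2T/N$ since then. The qualifying rows thus weigh at least $1/(2R)-4R^2T/N$, which is enough for large $N$.

The support of a basic solution is a forest on the row sets of $i_t$ and the survivors. It therefore adds at most $N$ row sets. This proves (\ref{eq:a}).

\subsection{Drafts and Vacancies}
\label{sec:vac}

For (\ref{eq:b}) and (\ref{eq:c}) we first construct {\it drafts}. A draft lists $L$ machines for every row. It may list a preempted machine, or list a machine twice, in which case the row is {\it defective}. We correct the drafts in Section~\ref{sec:repair}.

Each entry of a list is a {\it resident} or a {\it guest}. The residents of a row are distinct available machines, and in step $0$ all entries are residents. After step $t$, every available machine $n$ will be a resident on rows of weight $\lambda_0[n]$. Every machine $n\in[N]$, available or not, will be a guest on rows of weight
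\begin{equation}
\rho_t\lambda_0[n]\leq\frac{R^2T}{N},\quad\text{where }\rho_t=\frac1N\sum_{u=1}^t\lambda_0[i_u].
\label{eq:guest}
\end{equation}

We maintain a partition of the rows into {\it blocks}, on each of which the set of residents is constant. The initial blocks are the row sets of the groups, and each step will cut $O(1)$ blocks in two. Each step will also declare $O(1)$ groups {\it used}. Rows of unused groups keep their initial lists. A machine that belongs to no used group remains a resident of exactly its initial rows.

The basic operation is a {\it relocation}. Let $\mathcal X$ be a set of rows of used groups, of weight at most $\alpha$, each of which has a vacant position. Choose a group of the first partition that is disjoint from all used groups, and declare it used. Such a group exists for large $N$, because only $O(T)$ groups are used. From one of its blocks, cut a block $\mathcal X'$ with the weight of $\mathcal X$. One resident of $\mathcal X'$ drops $\mathcal X'$ and becomes a resident of $\mathcal X$, where it was not a resident before. The vacancy has now moved to $\mathcal X'$, and the dropped weight equals the weight of $\mathcal X$.

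Step $t$ begins as follows. We declare all groups of $i_t$ used and remove $i_t$ as a resident. Some of the vacated rows belong to groups that were used before step $t$. We divide these rows into $O(1)$ parts of weight at most $\alpha$ and relocate each part. The vacancies then lie in a set $\cV_t$ of rows with these properties:
\begin{itemize}
\item $\cV_t$ has weight $\lambda_0[i_t]$ and consists of $O(1)$ blocks;
\item its rows belong to groups that were unused before step $t$, and each of them has $L-1$ residents and no guest.
\end{itemize}

The weight relocated in step $t$ is $\lambda_0[i_t]/\Delta$ times the number of previously used groups of $i_t$. At most one of these groups lies in the first partition. Each of the others contains an earlier preempted machine. By (\ref{eq:exp}), the weight dropped by these relocations in steps $1,\ldots,t$ is at most
\begin{equation}
4Rt/\Delta.
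\label{eq:reloc}
\end{equation}
It remains to fill the vacancies of $\cV_t$. We give two methods.

\subsection{Filling by Emptying Rows}
\label{sec:empty}

The first method gives (\ref{eq:b}). Every survivor is a resident on a part of $\cV_t$ of weight at most $5R/\Delta$. Indeed, it shares at most five groups with $i_t$, and the groups chosen for relocations are disjoint from each other and from those of $i_t$.

As long as the unprocessed part of $\cV_t$ weighs more than $5L^2R/\Delta$, we can therefore choose greedily $L$ unprocessed blocks with pairwise disjoint sets of residents. We cut them down to the weight of the lightest one. The $L-1$ residents of the first block drop it and fill the vacancies of the other $L-1$ blocks, one machine for each block. This reduces the number of unprocessed blocks, so it happens $O(1)$ times.

We divide the remaining rows into $O(1)$ parts of equal weight at most $\alpha$, where the number of parts is a multiple of $L$. We relocate every part. The new blocks have disjoint sets of residents, and we process them $L$ at a time in the same way. In all, the dropped weight is at most
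\begin{equation}
(1-1/L)\lambda_0[i_t]+5L^2R/\Delta.
\label{eq:cost1}
\end{equation}

Rows of weight $\lambda_0[i_t]/L$ are now empty. We distribute them among the machine sets of step $0$, in proportion to the initial weights of the row sets, and we list these machines as guests. This gives (\ref{eq:guest}). The draft has $\Delta N+O(T)$ blocks, and hence $O(N)$ distinct lists.

\subsection{Filling by Merging in $k$ Stages}
\label{sec:merge}

The second method gives (\ref{eq:c}). Here each row of $\cV_t$ keeps $L-1$ residents and has one guest, which may change over time. We first describe an abstract schedule, in which {\it cells} are given to identical {\it units} in discrete {\it ticks}.

Let $D=\lceil(RT)^{1/k}\rceil$, and let $p$ be the least multiple of $D^{k-1}$ that is at least $\sqrt{RN}$. The units are the $U=p^2$ elements of $[p]^2$. Since $T\leq\sqrt N$, we have $RN\leq U=O(N)$. A {\it batch} consists of $U$ cells.

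For $j\in[k]$, let $\Pi_j$ divide the units into $D^{j-1}$ classes according to the residue of one coordinate modulo $D^{j-1}$. We use the first coordinate for odd $j$ and the second for even $j$. Every class of $\Pi_j$ then meets every class of $\Pi_{j+1}$ in exactly $U/D^{2j-1}$ units.

Each cell in use is held by a unit and is recorded at a node of a complete binary tree with levels $1,\ldots,k$. The root starts in tick $1$, and a node of level $j\geq 2$ starts after tick $D+\cdots+D^{j-1}$. From its start, a node of level $j$ divides time into {\it epochs} of $D^j$ ticks. We maintain the following property.

\begin{itemize}
\item[$(\ast)$] In each epoch, a node of level $j$ receives exactly the cells of $D^j$ batches. Each batch goes to one class of $\Pi_j$, with $D^{j-1}$ cells for each unit of the class. Each class receives $D$ batches.
\end{itemize}

The root receives a new batch in every tick, with one cell for each unit, so it satisfies $(\ast)$.

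Now let a node of level $j<k$ satisfy $(\ast)$, and consider one of its epochs. Number the batches of this epoch from $1$ to $D^j$, and do the same for the classes of $\Pi_{j+1}$. In tick $r$ of the next epoch, the node does three things.
\begin{enumerate}
\item Each unit of class $r$ releases the $D^j$ cells that it received at this node in the epoch under consideration.
\item The same $U/D^j$ units receive a new batch, with $D^j$ cells for each unit. These cells are recorded at the left child.
\item Each old batch $b$ has just had $D^{j-1}\cdot U/D^{2j-1}=U/D^j$ of its cells released. These go to the units of class $b$, one for each unit, and are recorded at the right child.
\end{enumerate}
In these $D^j$ ticks, each child receives one complete batch for every class of $\Pi_{j+1}$, with $D^j$ cells for each unit. An epoch of the child consists of $D$ such periods. Hence both children satisfy $(\ast)$.

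Consider a tick in which exactly the levels $1,\ldots,j$ have started. The $2^{j-1}-1$ nodes of the levels less than $j$ release $U$ cells each. The tick consumes $2^{j-1}$ new batches, and every unit has a net gain of $2^{j-1}$ cells. Thus all units always hold equally many cells, and in every tick
\begin{equation}
\frac{\text{cells released}}{\text{new cells consumed}}\leq1-2^{1-k}.
\label{eq:ratio}
\end{equation}

We now apply the schedule to machines of unequal speeds. Divide $[0,1)$ into $N$ intervals of lengths $\lambda_0[n]/N$, one for each machine, and also into $U$ equal intervals, one for each unit. Since $U\geq RN$, each unit overlaps at most two machines. A cell will be a set of rows. While a unit holds the cell, its rows are divided between these machines, as guests, in proportion to the overlaps.

The preempted loads are also unequal. Choose an integer $Q$ such that $Q$ and all $Q\lambda_0[n]$ are multiples of $2^{k-1}$. We run $Q$ identical copies of the schedule, with cells of weight $1/(QU)$. {\it Round} $\tau$ performs tick $\tau$ in each copy in turn. One tick of one copy consumes weight $2^{j-1}/Q$ for some $j\leq k$, and a whole round consumes the integer weight $2^{j-1}$. The total consumed weight therefore passes through every multiple of $2^{k-1}/Q$.

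In step $t$, we form the new cells from the rows of $\cV_t$ and run the copies until exactly these rows have been consumed. All units hold equal weight, so (\ref{eq:guest}) holds. By (\ref{eq:ratio}), the guests drop weight at most
\begin{equation}
(1-2^{1-k})\lambda_0[i_t]
\label{eq:cost2}
\end{equation}
in this step.

\begin{claim}\label{cl:lists}
The draft always has $O(NT^{1/k})$ distinct lists.
\end{claim}

\begin{IEEEproof}
A round consumes weight between $1$ and $2^{k-1}$, and a step supplies weight between $1/R$ and $R$. Hence there are at most $RT\leq D^k$ rounds. Moreover, each round overlaps $O(1)$ steps, and each step overlaps $O(1)$ rounds.

A list is determined by the block of the row and by its guest, if any. There are $O(N)$ blocks, so it suffices to count pairs of a block and a guest.

Fix a node of level $j$. A cell stays at a node of level $h<k$ for fewer than $2D^h$ ticks, and there are at most $D^k$ ticks in all. The cells at our node were therefore formed in the last $O(D^j)$ rounds. Their rows lie in the sets $\cV_u$ of the last $O(D^j)$ steps. These sets contain $O(D^j)$ blocks, including those created by later cuts.

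Identify corresponding batches of the $Q$ copies. A block lies in one set $\cV_u$, so it meets $O(1)$ batches. By $(\ast)$, the cells of one batch at our node are held by one class of $\Pi_j$, which is the same in all copies. This class overlaps at most $2U/D^{j-1}$ machines. The node thus accounts for $O(D^j\cdot U/D^{j-1})=O(ND)$ pairs. There are $2^k-1$ nodes, and the claim follows.
\end{IEEEproof}

\subsection{Correcting the Drafts}
\label{sec:repair}

In both methods, a defective row has a guest that is preempted or is also a resident of that row. Such a guest belongs to a used group, and only $O(T)$ machines do. By (\ref{eq:guest}), the defective rows of step $t$ have weight $\beta=O(T^2/N)$.

The draft gives an available machine $n$ the load $(1+\rho_t)\lambda_0[n]$. This is at most $\lambda_t[n]=\lambda_0[n]/(1-\rho_t)$. Erase the lists of the defective rows. The shortfalls of the available machines from (\ref{eq:load}) are then nonnegative and sum to $L\beta$.

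Next, erase the same fraction $\gamma=2L\beta/(N/L-\beta)$ of every remaining row set. This erases further rows of weight $2L\beta$. It raises each shortfall by at most $2R\gamma$, which is at most $L\beta$ for large $N$. The erased rows now weigh $(2L+1)\beta$. The shortfalls sum to $L$ times this weight, and each is at most $2L\beta$. Lemma~\ref{lem:fill} fills them with at most $N$ further row sets.

The result is the assignment of step $t$. The next draft is built from the current draft, not from this assignment. The assignment has exactly the loads (\ref{eq:load}). It has $O(N)$ row sets for the first method and $O(NT^{1/k})$ row sets for the second.

Each assignment differs from its draft on rows of weight $O(T^2/N)=O(c^2)$. The corrections therefore add $O(c^2)$ to the weight dropped in a step. Put $\omega_0=1-1/L$ for the first method and $\omega_0=1-2^{1-k}$ for the second. By (\ref{eq:reloc}), (\ref{eq:cost1}) and (\ref{eq:cost2}),
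\[
\sum_{u=1}^td_u\leq\omega_0\sum_{u=1}^t\lambda_0[i_u]+\frac{(4+5L^2)R}{\Delta}\,t+O(c^2)\,t.
\]
We have $m_u\geq\lambda_0[i_u]\geq1/R$. Choosing first $\Delta$ large and then $c$ small gives (\ref{eq:waste}) with $\omega=\omega_0+\eta$. This proves (\ref{eq:b}) and (\ref{eq:c}), and it completes the proofs of Theorems~\ref{th:achieve} and~\ref{th:main}. \hfill$\blacksquare$

\begin{remark}
The bounds concern the row-by-row MDS code of \cite{yang,wcj}. They say nothing about storage that codes across different row indices. We have not optimized the constants or the number of rows $q$.
\end{remark}

\section{Conclusion}

In this work, we determine how far a time-optimal CEC assignment can combine few row sets with small transition waste. For fixed $L$, speeds of bounded ratio and $T\leq c\sqrt N$ preemptions in a large network, a linear number of row sets is enough when the waste ratio exceeds $1-\frac1L$. Below this value the optimal number has order $NT^{1/k}$, where $k$ increases by one each time the waste ratio passes one of $\frac12,\frac34,\frac78,\ldots$. We leave open the behavior exactly at the breakpoints, tight bounds for longer runs or growing $L$, and sequences in which machines also join.

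\end{document}
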